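\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\ep}{\epsilon}
\newcommand{\ot}{\otimes}
\newcommand{\hil}{\mathcal{H}}
\newcommand{\clx}{\mathcal{X}}
\newcommand{\cls}{\mathcal{S}}
\newcommand{\br}{\bar{R}}
\newcommand{\hs}{\hat{\sigma}}
\newcommand{\cs}{\check{\sigma}}
\newcommand{\rh}{r_{\mathrm{H}}}
\newcommand{\rc}{r_{\mathrm{C}}}
\newcommand{\hmin}{H_{\mathrm{min}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\brk}[1]{|#1\rangle\langle#1|}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Limits of spoiling knowledge for the quantum conditional collision entropy}
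\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spoiling knowledge is side information handed to an adversary in order to raise a conditional collision entropy. Watanabe defined a quantum collision entropy with optimal spoiling knowledge, gave a lower bound in terms of two spectra, and asked for a matching upper bound. This paper proves such a bound for $n$ copies of a uniform source with linearly independent pure states. For every smoothing parameter in $(0,1/2]$, no spoiling knowledge raises the entropy more than $O(\log n)$ above the larger of zero and its original value. For the BB84 source and leakage $2^{-nE}$ with small $E>0$, the key rate certified by this entropy is therefore exactly $2E$ below the optimum. The independent and identically distributed sources with no loss against Hayashi's rate at small $E$ are characterized, and none of them is noncommuting. The worst-case leakage of two-universal hashing, given the entropy, is also determined up to a constant factor.
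\end{abstract}

\begin{IEEEkeywords}
Randomness extraction; Quantum collision entropy; Spoiling knowledge; Secrecy exponent
\end{IEEEkeywords}

\section{Introduction}
Let a classical system $X$ be correlated with a quantum system $B$ held by an adversary. Privacy amplification applies a public random hash function $G$ to $X$ and outputs a key $S$. Its leakage $D(S|BG)$ is the relative entropy between the resulting state and one in which $S$ is uniform and independent of $BG$. For classical $B$, Bennett et al.~\cite{bbcm} bounded the leakage by the collision entropy of $X$ given the observed value of $B$. They also noticed that revealing more to the adversary can increase this entropy, and hence the provable key length. Such information is called spoiling knowledge (see also~\cite{cachin}).

Watanabe~\cite{wat} carried this method over to quantum side information. He defined a conditional collision entropy $R_\ep$ and its supremum $\br_\ep$ over all spoiling knowledge, and gave the bound
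\begin{align}
\label{old}
D(S|BG)\le\ep\log\frac{d|\cls|}{\ep}+\frac{\delta+\ep+\ep^{1/2}}{\ln2}
\end{align}
for $\ep\le1/2$, where $d$ is the rank of $\rho_B$, $\cls$ is the set of keys and $\delta=|\cls|2^{-\br_\ep}$. He bounded $\br_\ep$ below by a difference of two unconditional entropies, which attains the optimal first-order rate. Among the problems left open in~\cite{wat} are a matching upper bound, the relation of $\br_\ep$ to other entropies, and possible gains when $\ep$ vanishes quickly, as cryptography requires.

The benchmark for the last problem is now known. Hayashi~\cite{hay15} obtained an achievable leakage exponent in terms of sandwiched R\'enyi entropies. Li, Yao and Hayashi~\cite{lyh} proved it optimal above a critical rate, and Cheng et al.~\cite{cghhl} removed the dimension from the one-shot bound. For the trace distance, sharp results are given in~\cite{rt,rc}. Earlier comparisons of proof methods at small leakage concern the classical smooth min-entropy and R\'enyi entropies~\cite{hay13,wh}. None of these works evaluates $\br_\ep$. An operational converse bounds $\br_\ep$ through the optimal key length, so it cannot show that the method falls short of that length. To show this, one has to control every extension of the source, including entangled extensions of arbitrarily large dimension.

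This paper has three contributions.
(i) For keys no longer than the entropy and $\ep\le1/2$, the worst-case leakage given $\br_\ep$ is of order $\ep\log|\cls|+\delta$ (Theorem~\ref{leak}). At the cost of larger constants, the terms $\ep\log(d/\ep)$ and $\ep^{1/2}$ in (\ref{old}) can thus be removed, and the remaining ones cannot. This fixes the key length which $\br_\ep$ is able to certify.
(ii) The main result is an upper bound on $\br_\ep$ (Theorem~\ref{oneshot}). For $n$ copies of a uniform source with linearly independent pure states, it gives
$\br_\ep=\max\{R_\ep,0\}+O(\log n)$ uniformly in $0<\ep\le1/2$ (Theorem~\ref{main}). For the BB84 source and small leakage exponent $E$, the certified rate is exactly $2E$ below the optimum (Corollary~\ref{bb}). The bound also gives the optimal coefficients of $\log(1/\ep)$ in lower bounds on $\br_\ep$ by min-entropies (Corollary~\ref{minent}).
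(iii) For all sufficiently small $E$, the method attains Hayashi's rate on an independent and identically distributed source if and only if the source is homogeneous (Theorem~\ref{class}). For a classical source this means that all conditional distributions are permutations of each other. If $\rho_{XB}$ does not commute with $\rho_B$, the certified rate is below Hayashi's rate for every $E>0$.

\section{Preliminaries}
All Hilbert spaces are finite-dimensional, and $\log$ has base $2$. For Hermitian $A$ and $M$, we write $\{A>M\}$ for the projection onto the positive eigenspaces of $A-M$, and similarly for other relations. We put $A_+=A\{A>0\}$, and $P^\perp=\id-P$ for a projection $P$. Powers of positive operators are taken on their supports. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Tensor factors $\id$ are often omitted.

A source is a classical-quantum state
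\[
\rho_{XB}=\sum_{x}\brk{x}\ot\rho_x,\qquad\rho_B=\sum_x\rho_x,
\]
where the probability of $x$ is absorbed into $\rho_x$. We restrict $\hil_B$ to the support of $\rho_B$. A random function $G$ with values in $\cls$, independent of the source, is two-universal if $\pr[G(x)=G(x')]\le1/|\cls|$ for $x\ne x'$. For $S=G(X)$, the leakage is $D(S|BG)=\log|\cls|-H(S|BG)$, where $H$ is the conditional von Neumann entropy.

For $s>0$ and $\tau>0$, let
\begin{align}
\label{sand}
\phi_\tau(s)=\log\sum_x\tr\Big[\big(\tau^{-\frac{s}{2(1+s)}}\rho_x\tau^{-\frac{s}{2(1+s)}}\big)^{1+s}\Big].
\end{align}
Hayashi's rate at exponent $E>0$ is
\begin{align}
\label{hrate}
\rh(E)=\max_{0<s\le1}\frac{-\phi_{\rho_B}(s)-E}{s}.
\end{align}
When this rate is positive, two-universal hashing of $\rho_{XB}^{\ot n}$ attains it with leakage at most $2^{-nE+o(n)}$~\cite{hay15}. If moreover the maximum is attained at some $s<1$, no hash functions attain a larger rate with such leakage~\cite[Theorem~2]{lyh}.

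We use the operator layer cake formulas~\cite{cl},~\cite[Section~2]{cghhl}: for $A\ge0$, $M>0$ and $m\ge0$,
\begin{align}
\label{lc1}
\ln(M+mA)-\ln M&=\int_0^\infty\{A>\gamma M\}\frac{m\,d\gamma}{1+m\gamma},\\
\label{lc2}
\int_0^\infty\{A>\gamma M\}\,d\gamma&=\int_0^\infty(M+v)^{-1}A(M+v)^{-1}dv.
\end{align}
The right-hand side of (\ref{lc2}) is linear in $A$ and equals $\id$ for $A=M$. Multiplying (\ref{lc2}) by $A$, taking the trace and using $\tr[(A(M+v)^{-1})^2]\le\tr[A^2(M+v)^{-2}]$, we also get
\begin{align}
\label{lc3}
\int_0^\infty\tr[(A-\gamma M)_+]\,d\gamma\le\tr[A^2M^{-1}].
\end{align}

\section{Randomness extraction}
We begin with the two entropies under study. No theorem of~\cite{wat} is used in the proofs below.
\begin{definition}[\cite{wat}]
Let $0\le\ep<1$ and $\Lambda_B=\tr_X[\rho_{XB}^2]$. Then $R_\ep(X|B)$ is the supremum of $-\log t$ over all $t>0$ with
\[
\tr\big[\{\Lambda_B\le t\rho_B^2\}\rho_B\big]\ge1-\ep,
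\]
and $\br_\ep(X|B)$ is the supremum of $R_\ep(X|BC)$ over all systems $C$ and all states $\rho_{XBC}$ extending $\rho_{XB}$.
\end{definition}

Call a pair $(\ep,t)$ \emph{feasible} if there is an extension for which $P=\{\Lambda_{BC}\le t\rho_{BC}^2\}$ satisfies $\tr[P\rho_{BC}]\ge1-\ep$. Thus $\br_\ep$ is the supremum of $-\log t$ over feasible pairs. Given a feasible pair, we fix such an extension and write
\[
\sigma_x=\langle x|\rho_{XBC}\ket{x},\qquad\sigma=\sum_x\sigma_x=\rho_{BC}.
\]
The extension need not be classical on $X$, but its off-diagonal blocks only add positive terms to $\Lambda_{BC}$. Hence $\Lambda_{BC}\ge\sum_x\sigma_x^2$, and
\begin{align}
\label{wit}
\sum_xP\sigma_x^2P\le tP\sigma^2P,\quad\tr[P^\perp\sigma]\le\ep,\quad\tr_C[\sigma_x]=\rho_x.
\end{align}
Let $\hs_x=P\sigma_xP$ and $\cs_x=P^\perp\sigma_xP^\perp$, with sums $\hs$ and $\cs$. For $\eta>0$, Schwarz's inequality gives
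\begin{align}
\label{split}
\sigma_x\le(1+\eta^{-1})\hs_x+(1+\eta)\cs_x,\qquad\hs\le2\sigma+2\cs.
\end{align}
The operator $W$ in the next statement occurs in~\cite{wat}, where its trace is bounded by $\ep+\ep^{1/2}$.

\begin{proposition}
\label{comp}
For a feasible pair $(\ep,t)$, there is $W\ge0$ with $\tr[W]\le\tr[\cs]\le\ep$ and
\[
\sum_x\hs^{-1/2}\hs_x^2\hs^{-1/2}\le t(\hs+W).
\]
\end{proposition}
\begin{proof}
We have $\hs_x^2\le P\sigma_x^2P$ and $P\sigma^2P=\hs^2+P\sigma P^\perp\sigma P$. By (\ref{wit}), the inequality holds with $W=\hs^{-1/2}P\sigma P^\perp\sigma P\hs^{-1/2}$. Since $U=\sigma^{1/2}P\hs^{-1/2}$ is a partial isometry, $\tr[W]=\|P^\perp\sigma^{1/2}U\|_2^2\le\tr[\cs]$.
\end{proof}

\begin{theorem}
\label{leak}
Let $0\le\ep\le1/2$ and $\delta=|\cls|2^{-k}$.

(a) For every source with $\br_\ep(X|B)\ge k$, every two-universal $G$ and every $\eta>0$,
\[
D(S|BG)\le(1+\eta)^2\ep\log|\cls|+\frac{\eta\ep+2(1+\eta)^4\eta^{-3}\delta}{\ln2}.
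\]

(b) If $|\cls|=2^\ell$ and $1\le\ell\le k$ are integers, then some classical source with $R_\ep(X|B)\ge k$ and some two-universal $G$ satisfy
\[
D(S|BG)\ge\ep\log|\cls|+\delta/4.
\]
\end{theorem}
\begin{proof}
(a) Let $(\ep,t)$ be feasible and $m=|\cls|-1$. Replacing $\rho_x$ by $\sigma_x$ cannot decrease the leakage. For each $x$, two-universality gives
\[
\ex\Big[|\cls|\sum_{x':G(x')=G(x)}\sigma_{x'}\Big]\le\sigma+m\sigma_x.
\]
As in~\cite{hay15,cghhl}, the operator concavity and monotonicity of the logarithm, followed by (\ref{lc1}) on the support of $\sigma$, yield
\begin{align*}
D(S|BG)\ln2&\le\sum_x\tr\big[\sigma_x(\ln(\sigma+m\sigma_x)-\ln\sigma)\big]\\
&=\sum_x\int_0^1\tr[\sigma_xT_{x,\gamma}]\,w(\gamma)\,d\gamma.
\end{align*}
Here $T_{x,\gamma}=\{\sigma_x>\gamma\sigma\}$, which vanishes for $\gamma\ge1$, and $w(\gamma)=m/(1+m\gamma)$. By the definition of $T_{x,\gamma}$ and (\ref{split}),
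\begin{align*}
\tr[\sigma_xT_{x,\gamma}]&\le\tr\big[((1+\eta)\sigma_x-\eta\gamma\sigma)T_{x,\gamma}\big]\\
&\le\tr\Big[\Big(\frac{(1+\eta)^2}{\eta}\hs_x-\frac{\eta\gamma}{2}\hs\Big)_+\Big]\\
&\quad+(1+\eta)^2\tr[\cs_x]+\eta\gamma\tr[\cs T_{x,\gamma}].
\end{align*}
We sum and integrate the three terms separately. Proposition~\ref{comp} gives $\sum_x\tr[\hs_x^2\hs^{-1}]\le t$. So by $w\le m$ and (\ref{lc3}), the first term contributes at most $2(1+\eta)^4\eta^{-3}mt$. Since $\int_0^1w=\ln|\cls|$, the second contributes at most $(1+\eta)^2\ep\ln|\cls|$. By (\ref{lc2}), $\sum_x\int_0^1T_{x,\gamma}d\gamma\le\id$. Together with $\gamma w(\gamma)\le1$, this bounds the third contribution by $\eta\ep$. Now take the infimum over feasible $t$.

(b) Let $X$ be uniform on $\{0,1\}^k$. Let $B$ equal $X$ with probability $\ep$ and an erasure symbol otherwise, so that $R_\ep\ge k$. Let $G$ be a uniformly random $\ell\times k$ binary matrix. Then
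\[
D(S|BG)=\ep\ell+(1-\ep)\,\ex[\ell-\mathrm{rank}\,G].
\]
If the first $\ell-1$ rows are independent, the last row lies in their span with probability $2^{\ell-1-k}$. Hence $\pr[\mathrm{rank}\,G<\ell]\ge\delta/2$.
\end{proof}

Consider a security proof which uses only two-universality and an inequality $\br_\ep\ge k$. By part~(b), it can guarantee leakage $2^{-nE}$ for an $\ell$-bit key only if $\ep\le2^{-nE}$ and $\ell\le k-nE+O(1)$. By part~(a), these conditions do give leakage $O(\ell2^{-nE})$. For the source $\rho_{XB}^{\ot n}$, we therefore define the \emph{certified rate} by
\begin{align}
\label{crate}
\rc(E)=\limsup_{n\to\infty}\frac1n\br_{2^{-nE}}(X^n|B^n)-E.
\end{align}

\section{Upper bound}
\label{upper}
We first move the projection $P$ to a space on which functions of $X$ act. For a feasible pair, define $V:\hil_{BC}\to\hil_{XBC}$ and $K$ on $\hil_{XBC}$ by
\[
V=\sum_x\ket{x}\ot\sigma_x^{1/2},\qquad K=\sum_x\brk{x}\ot\sigma_x.
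\]
Then $V^\dag V=\sigma$, and $K$ is the block-diagonal part of $VV^\dag$ with respect to $x$. Let $\Pi$ be the projection onto the range of $VP$.

\begin{proposition}
\label{gram}
We have $\|\Pi^\perp V\|_2\le\sqrt\ep$ and $\tr[\Pi K]\le t$. Moreover, for every $Y$ with $\|Y\|\le1$,
\begin{align}
\label{key}
\|Y\Pi K^{1/2}\|_2\le\sqrt t\,\big(\|YV\|_2+\sqrt\ep\big).
\end{align}
\end{proposition}
\begin{proof}
The first claim follows from $\Pi^\perp V=\Pi^\perp VP^\perp$ and $\|VP^\perp\|_2^2\le\ep$. Since $V^\dag KV=\sum_x\sigma_x^2$, (\ref{wit}) says that $PV^\dag(K-tVV^\dag)VP\le0$, that is,
\[
\Pi K\Pi\le t\,\Pi VV^\dag\Pi.
\]
Taking the trace gives the second claim. The same inequality gives $\|Y\Pi K^{1/2}\|_2\le\sqrt t\,\|Y\Pi V\|_2$, and (\ref{key}) follows from $\Pi V=V-\Pi^\perp V$.
\end{proof}

The next theorem applies when a change of signs depending on one letter of $X$ can be imitated by an operator of moderate norm on $B$. Its proof is a hybrid argument in the manner of~\cite{bbbv}. Such a sign change moves little weight out of the range of $\Pi$. Random sign changes on all letters, however, make an operator block diagonal, and block-diagonal operators lie mostly outside that range.

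\begin{theorem}
\label{oneshot}
Let $\rho_{XB}$ be a source with values $x=(x_1,\dots,x_n)\in\clx^n$, and let $\ep,\kappa>0$. Suppose that for every $i$ and every $f:\clx\to\{\pm1\}$ there is an operator $O$ on $\hil_B$ with
\begin{align}
\label{hyp}
\|O\|+\Big(\frac1\ep\sum_x\big\|\rho_x^{1/2}(f(x_i)\id-O)\big\|_2^2\Big)^{1/2}\le\kappa.
\end{align}
Let $N=\sum_x\{\rho_x>0\}$. If $(\ep,t)$ is feasible, then for every $u>0$,
\[
(1-2\sqrt t)\,\tr\big[\rho_B\{N\le u\}\big]\le\ep\big(1+n(\kappa+1)\sqrt{ut}\big)^2.
\]
\end{theorem}
\begin{proof}
Put $T=\{N\le u\}\ot\id_C$ and $p=\tr[T\sigma]$. We may assume $p\ge\ep$, since otherwise the claim is trivial. Let
\[
\omega=VTV^\dag.
\]
Then $\tr[\omega]=p$ and $\omega\le VV^\dag$, so $\tr[\Pi^\perp\omega]\le\ep$. The support of $\sigma_x$ lies in that of $\rho_x\ot\id_C$. Hence $V=K^{1/2}J$ with $J=\sum_x\ket{x}\ot\{\rho_x>0\}\ot\id_C$. Since $J^\dag J=N\ot\id_C$, we have $\|JT\|^2\le u$, and therefore
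\begin{align}
\label{dom}
\omega\le uK.
\end{align}

First, we estimate the effect of one sign change. Fix $i$ and $f$, and let $Z=\sum_xf(x_i)\brk{x}\ot\id_{BC}$. Because $O$ acts on $B$ alone, $\|ZV-VO\|_2^2$ equals the sum in (\ref{hyp}). Thus
\[
\|\Pi^\perp ZV\|_2\le\|\Pi^\perp V\|_2\|O\|+\|ZV-VO\|_2\le\kappa\sqrt\ep.
\]
Inequality (\ref{key}) with $Y=\Pi^\perp Z$ now gives
\begin{align}
\label{bdry}
\|\Pi^\perp Z\Pi K^{1/2}\|_2\le(\kappa+1)\sqrt{t\ep}.
\end{align}
Write $\beta(\xi)=(\tr[\Pi^\perp\xi])^{1/2}$ for $\xi\ge0$. If $\xi\le uK$, then by (\ref{bdry}),
\begin{align*}
\beta(Z\xi Z)&\le\|\Pi^\perp Z\Pi^\perp\xi^{1/2}\|_2+\|\Pi^\perp Z\Pi\xi^{1/2}\|_2\\
&\le\beta(\xi)+(\kappa+1)\sqrt{ut\ep}.
\end{align*}
Also $Z\xi Z\le uK$, since $Z$ commutes with $K$.

Next, we iterate. By (\ref{dom}), we may start from $\omega$ and apply sign changes $f_1,\dots,f_n$ to the letters $1,\dots,n$ in turn. Let $\omega'$ be the average of the result over independent uniformly random $f_1,\dots,f_n$. Then
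\begin{align}
\label{out}
\tr[\Pi^\perp\omega']\le\ep\big(1+n(\kappa+1)\sqrt{ut}\big)^2.
\end{align}
The average removes exactly the blocks with $x\ne x'$. So $\omega'$ is block diagonal, $\tr[\omega']=p$, and $\omega\le VV^\dag$ implies $\omega'\le K$.

Finally, we bound $\tr[\Pi\omega']$. Let
\[
L=2\int_0^\infty e^{-vK}\omega'e^{-vK}dv.
\]
This operator is block diagonal and satisfies $0\le L\le\id$ and $LK+KL=2\omega'$. In particular $\|L^{1/2}V\|_2^2=\tr[LK]=p$. By Schwarz's inequality and (\ref{key}),
\begin{align*}
\tr[\Pi\omega']&=\mathrm{Re}\,\tr[K^{1/2}\Pi LK^{1/2}]\\
&\le\|L^{1/2}\Pi K^{1/2}\|_2\,\|L^{1/2}K^{1/2}\|_2\\
&\le\sqrt t\,(\sqrt p+\sqrt\ep)\sqrt p\le2\sqrt t\,p.
\end{align*}
Adding this to (\ref{out}) proves the theorem.
\end{proof}

The sum in (\ref{hyp}) can be made zero for linearly independent pure states. These are the states which admit unambiguous discrimination~\cite{chefles}, and we name the sources accordingly.

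\begin{definition}
A source on $\clx$ is \emph{uniform and unambiguous} if
\[
\rho_x=\frac1{|\clx|}\sum_yp_y\brk{y}\ot\brk{\psi_{x,y}},
\]
where $\{p_y\}$ is a positive probability distribution and, for each $y$, the unit vectors $\{\psi_{x,y}\}_{x\in\clx}$ are linearly independent.
\end{definition}

\begin{theorem}
\label{main}
Let $\rho_{XB}$ be uniform and unambiguous, and let $c$ be the ratio of the largest to the smallest eigenvalue of $N=\sum_x\{\rho_x>0\}$. Then, for the source $\rho_{XB}^{\ot n}$ with any $n\ge1$ and any $0<\ep\le1/2$,
\[
0\le\br_\ep-\max\{R_\ep,0\}\le2\log(18cn^2).
\]
\end{theorem}
\begin{proof}
A trivial system $C$ gives $\br_\ep\ge R_\ep$. A copy of $X^n$ in $C$ gives $\Lambda_{BC}=\rho_{BC}^2$, and so $\br_\ep\ge0$.

For the upper bound, let $\Psi_y$ be the invertible map $\ket{x}\mapsto\ket{\psi_{x,y}}$ onto the span of these vectors. The $y$-block of $N$ is $\Psi_y\Psi_y^\dag$. Given $f$, define $O$ by
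\[
O^\dag=\bigoplus_y\Psi_y\,\mathrm{diag}(f)\,\Psi_y^{-1}.
\]
Then $\|O\|\le\sqrt c$ and $\rho_x^{1/2}O=f(x)\rho_x^{1/2}$. Placing $O$ on the $i$th factor shows that $\rho_{XB}^{\ot n}$ satisfies (\ref{hyp}) with $\kappa=\sqrt c$.

In the $y$-block, $\rho_B=(p_y/|\clx|)N$ and $\Lambda_B=(p_y/|\clx|)^2N$. These operators commute, and $\Lambda_B=\rho_B^2N^{-1}$. Let $\nu_n$ be the outcome of measuring $N^{\ot n}$ in the state $\rho_B^{\ot n}$. It follows that
\begin{align}
\label{quant}
R_\ep=\log u_\ep,\qquad u_\ep=\min\{u\,|\,\pr[\nu_n\le u]>\ep\}.
\end{align}

The variable $\nu_n$ is a product of $n$ independent factors. Replace them one at a time by independent copies. Each intermediate product has the law of $\nu_n$, and each step multiplies it by at most $c$. Let $F=\pr[\nu_n\le u_\ep]$. With probability $F(1-F)$, the first product is at most $u_\ep$ and the last exceeds $u_\ep$. In that event one of the $n$ steps ends in $(u_\ep,cu_\ep]$. Since $F+F(1-F)/n$ increases with $F\in[0,1]$,
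\[
\pr[\nu_n\le cu_\ep]\ge F+\frac{F(1-F)}n\ge\ep\Big(1+\frac1{2n}\Big).
\]
Apply Theorem~\ref{oneshot} with $u=cu_\ep$ and $\kappa+1\le2\sqrt c$. Every feasible $t$ satisfies
\[
(1-2\sqrt t)\Big(1+\frac1{2n}\Big)\le\big(1+2nc\sqrt{u_\ep t}\big)^2.
\]
If $\sqrt t\le1/(12n)$, the left-hand side is at least $1+1/(4n)\ge(1+1/(9n))^2$, so that $1/t\le(18cn^2)^2u_\ep$. Otherwise $1/t<144n^2\le(18cn^2)^2$.
\end{proof}

When $y$ takes a single value, $N=|\clx|\rho_B$ and all nonzero eigenvalues of $\rho_{XB}$ are equal. In terms of the information spectrum entropies of~\cite[Definition~4]{wat}, (\ref{quant}) then reads $R_\ep=\underline{S}_0(X^nB^n)-\overline{S}_\ep(B^n)$. For these sources, the difference of entropies in~\cite[Theorem~6]{wat} is thus also an upper bound on $\br_\ep$ up to $O(\log n)$, whenever it is nonnegative and however small $\ep$ is.

For $0<q<1/2$, the \emph{BB84 source} is a uniform bit with
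\[
\ket{\psi_x}=\sqrt{1-q}\,\ket0+(-1)^x\sqrt q\,\ket1.
\]
This is the adversary's state in the collective attack with independent bit and phase errors of rate $q$. Her additional record of the bit error is an independent label $y$, which changes nothing below. Let $h$ and $d(\cdot\|\cdot)$ be the binary entropy and relative entropy. Define $q_E>q$ by $d(q_E\|q)=E$, and put $q^*=\sqrt q/(\sqrt q+\sqrt{1-q})$.

\begin{corollary}
\label{bb}
For the BB84 source, let $0<E\le d(q^*\|q)$ and $h(q_E)+E\le1$. Then
\[
\rh(E)=1-h(q_E),\qquad\rc(E)=1-h(q_E)-2E.
\]
\end{corollary}
\begin{proof}
Here $\rho_B=\mathrm{diag}(1-q,q)$ and $\nu_n=2^nq^j(1-q)^{n-j}$, with $j$ binomially distributed. For $\ep=2^{-nE}$, the quantile (\ref{quant}) is attained at $j=nq_E+o(n)$. Hence $R_\ep/n\to1-h(q_E)-E$, and Theorem~\ref{main} gives $\rc$. Next,
\begin{align}
\nonumber
\phi_{\rho_B}(s)+s&=(1+s)\log\big(q^{\frac1{1+s}}+(1-q)^{\frac1{1+s}}\big)\\
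\label{var}
&=\max_{q'}\big(sh(q')-d(q'\|q)\big).
\end{align}
The choice $q'=q_E$ gives $\rh(E)\le1-h(q_E)$. As $s$ runs through $(0,1]$, the maximizer runs through $(q,q^*]$, so equality holds.
\end{proof}

The term $\ep^{1/2}$ in (\ref{old}) forces $\ep\le2^{-2nE}$. For small $E$, that bound therefore gives the rate $1-h(q_{2E})-3E$ on this source. Theorem~\ref{leak} raises it to $1-h(q_E)-2E$, and this is the limit of the method, whereas the optimum is $1-h(q_E)$.

We next compare $\br_\ep$ with min-entropies. Let $\hmin$ be the largest $k$ such that $\rho_{XB}\le2^{-k}\id_X\ot\tau$ for some state $\tau$. Let $\hmin^\downarrow$ be the largest such $k$ for $\tau=\rho_B$. A classical source satisfies $R_\ep\ge\hmin^\downarrow$ and, by Markov's inequality, $R_\ep\ge\hmin-\log(1/\ep)$. In the quantum case, each bound loses one more $\log(1/\ep)$.

\begin{corollary}
\label{minent}
For every source and $0<\ep<1$,
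\[
R_\ep\ge\hmin-2\log\frac1\ep,\qquad R_\ep\ge\hmin^\downarrow-\log\frac1\ep.
\]
Neither coefficient can be lowered, even if $R_\ep$ is replaced by $\br_\ep$ and an additive constant is allowed. Moreover, for every $\gamma>0$ and all large $n$, some $n$-bit source has $\hmin^\downarrow\ge(1-\gamma)n$ and $\br_{2^{-n}}\le6$.
\end{corollary}
\begin{proof}
Suppose $\rho_{XB}\le2^{-k}\id_X\ot\tau$. Then $\rho_x^{1/2}\tau^{-1}\rho_x^{1/2}\le2^{-k}\id$, so $\tr[\Lambda_B\tau^{-1}]\le2^{-k}$. The projection $Q=\{\Lambda_B>t\rho_B^2\}$ satisfies $tQ\rho_B^2Q\le Q\Lambda_BQ$. Hence
\begin{align*}
\sqrt t\,\tr[Q\rho_B]&\le\sqrt t\,\|\rho_BQ\|_1\le\|\Lambda_B^{1/2}Q\|_1\\
&\le\|\Lambda_B^{1/2}\tau^{-1/2}\|_2\|\tau^{1/2}Q\|_2\le\big(2^{-k}\tr[Q\tau]\big)^{1/2}.
\end{align*}
The two bounds follow on using $\tr[Q\tau]\le1$ and $\tau=\rho_B$, respectively.

For the first coefficient, take $n$ copies of the BB84 source with $E=d(q^*\|q)$ and $\ep=2^{-nE}$. For small $q$ we have $h(q^*)+E<1$. The choice $\tau\propto(\rho_B^{1/2})^{\ot n}$ and (\ref{var}) with $s=1$ give
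\[
\hmin/n\ge1-2\log\big(\sqrt q+\sqrt{1-q}\big)=1-h(q^*)+E.
\]
By Corollary~\ref{bb}, $\br_\ep\le\hmin-(2-o(1))\log(1/\ep)$.

For the second, fix $0<q<a<1/2$, and put $E=d(a\|q)$ and $w=\lfloor na\rfloor$. Let $\mu$ be the law of $n$ independent bits of bias $q$, conditioned on Hamming weight $|z|\le w$. Let $X$ be uniform on $\{0,1\}^n$, with states
\[
\ket{\psi_x}=\sum_{|z|\le w}(-1)^{x\cdot z}\sqrt{\mu(z)}\,\ket z.
\]
Then $\rho_B=\mathrm{diag}(\mu)$, $N=2^n\rho_B$ and $\langle\psi_x|\rho_B^{-1}\ket{\psi_x}\le2^{nh(a)}$. Thus $\hmin^\downarrow\ge n(1-h(a))$. Define $\ep$ by $2\ep=\mu(|z|=w)$, so that $\ep=2^{-nE+o(n)}$. With $e_i$ the $i$th unit vector, let
\[
O^\dag\ket z=\sqrt{\mu(z\oplus e_i)/\mu(z)}\,\ket{z\oplus e_i},
\]
which is zero if $|z\oplus e_i|>w$. The vector $O^\dag\ket{\psi_x}$ is $(-1)^{x_i}\ket{\psi_x}$ with some terms of weight $w$ deleted. Constant $f$ are handled by $O=\pm\id$. So (\ref{hyp}) holds with $\kappa=q^{-1/2}+\sqrt2$.

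Apply Theorem~\ref{oneshot} with $u=2^{n+1}\ep/\binom nw$, the eigenvalue of $N$ at weight $w$. This gives $2(1-2\sqrt t)\le(1+n(\kappa+1)\sqrt{ut})^2$. Either $t\ge1/64$, or $n(\kappa+1)\sqrt{ut}\ge1/5$. Therefore
\[
\br_\ep\le\max\big\{6,\ n(1-h(a)-E)+o(n)\big\}.
\]
For fixed $a$, any $E>0$ can be obtained by the choice of $q$. Taking $E<1-h(a)$ shows that the second coefficient is optimal. Taking $h(a)\le\gamma$ and $1-h(a)<E<1$ gives the last claim, because $\br_\ep$ is nondecreasing in $\ep$.
\end{proof}

\section{Asymptotic suboptimality}
We now determine the sources on which the method loses nothing at small exponents.

\begin{definition}
A source is \emph{commuting} if every $\rho_x$ commutes with $\rho_B$. In that case let $\Gamma_x=\rho_x\rho_B^{-1}$ and $M_s=\sum_x\Gamma_x^{1+s}$. A source is \emph{homogeneous} if it is commuting and $M_s$ is a multiple of $\id$ for every $s>0$.
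\end{definition}

Let $\rho_x=\sum_rrQ_{x,r}$ and $\rho_B=\sum_\lambda\lambda F_\lambda$ be spectral decompositions. Following Nussbaum and Szko{\l}a~\cite{ns}, draw $(x,r,\lambda)$ with probability $r\tr[Q_{x,r}F_\lambda]$ and put $\Delta=r/\lambda$. Then
\begin{align}
\label{petz}
\ex[\Delta^s]=\sum_x\tr[\rho_x^{1+s}\rho_B^{-s}].
\end{align}
We need two tail bounds. The second is localized to a subspace of $\hil_B$.

\begin{proposition}
\label{tails}
Let $(\ep,t)$ be feasible for a source $\rho_{XB}$, and let $\gamma>0$.

(a) $\pr[\Delta\ge\gamma]\le2\ep+2t/\gamma$.

(b) Let $T$ be a projection with $\rho_BT=\lambda T$, where $\lambda>0$, and let $\Theta_x=\{T\rho_xT\ge\gamma\lambda\}$. Then
\[
\sum_x\tr[\Theta_x\rho_x]\le4\ep+110\,t\,\tr[T\rho_B]/\gamma.
\]
\end{proposition}
\begin{proof}
In each part, let $p$ denote the left-hand side.

(a) Let $Y=\sum_x\ket x\ot\sum_{r\ge\gamma\lambda}Q_{x,r}F_\lambda\ot\id_C$. By the orthogonality of spectral projections,
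\[
\tr[Y^\dag K^{1/2}V]=\|K^{1/2}Y\|_2^2=p,\quad\|Y\sigma^{1/2}\|_2^2\le p/\gamma.
\]
Write $V=U\sigma^{1/2}$ with a partial isometry $U$, and split $V=\Pi^\perp V+\Pi U\sigma^{1/2}$. By Schwarz's inequality and Proposition~\ref{gram},
\begin{align*}
p&\le\|K^{1/2}Y\|_2\|\Pi^\perp V\|_2+\|Y\sigma^{1/2}\|_2\|K^{1/2}\Pi\|_2\\
&\le\sqrt{p\ep}+\sqrt{pt/\gamma},
\end{align*}
which implies the claim.

(b) Put $w=\tr[T\rho_B]$, and note that $p\le w$. We may assume $p\ge4\ep$. From $\gamma\lambda\Theta_x\le T\rho_xT$ we get $\sum_x\Theta_x\le T/\gamma$, and also $\sum_x\tr[\Theta_x\rho_B]\le p/\gamma$. By (\ref{split}),
\begin{align*}
\sum_x\tr[\Theta_x\hs]&\le\frac{2(p+\ep)}\gamma\le\frac{5p}{2\gamma},\\
\tr[T\hs]+\ep&\le2w+3\ep\le\frac{11w}4.
\end{align*}
The probability density $1/\cosh(\pi v)$ on the real line satisfies $\int a^{iv}dv/\cosh(\pi v)=2\sqrt a/(1+a)$ for $a>0$. Comparing entries in an eigenbasis of $\hs$, we see that $\hs_x$ is the Hermitian part of
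\[
\int\hs^{1/2+iv}\hs_x\hs^{-1/2-iv}\frac{dv}{\cosh(\pi v)}.
\]
For each $v$, the identity $T\Theta_x=\Theta_x$, Schwarz's inequality and Proposition~\ref{comp} give
\begin{align*}
&\Big|\sum_x\tr[\Theta_x\hs^{1/2+iv}\hs_x\hs^{-1/2-iv}]\Big|^2\\
&\le\sum_x\tr[\Theta_x\hs]\cdot\sum_x\|\hs_x\hs^{-1/2-iv}T\|_2^2\\
&\le\frac{5p}{2\gamma}\,t\big(\tr[T\hs]+\ep\big)\le\frac{55\,ptw}{8\gamma}.
\end{align*}
On the other hand, (\ref{split}) with $\eta=1$ gives $\sum_x\tr[\Theta_x\hs_x]\ge p/2-\ep\ge p/4$. Hence $p^2/16\le55ptw/(8\gamma)$, as required.
\end{proof}

The next statement turns such bounds into bounds on the rate, by the usual change of measure.

\begin{proposition}
\label{ld}
Fix a source, $E>0$ and a real $b$. Let $L_n$ be random variables such that $n^{-1}\log\ex[2^{sL_n}]\to\phi(s)$ for $s\ge0$, where $\phi$ is continuously differentiable. Suppose that
\begin{align}
\label{tail}
\pr[L_n\ge na]\le2^{o(n)}\big(2^{-nE}+t\,2^{n(b-a)}\big)
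\end{align}
uniformly over real $a$ and over $t$ such that $(2^{-nE},t)$ is feasible for $\rho_{XB}^{\ot n}$. Then there is $s\in(0,1]$ with
\[
\rc(E)\le b-(\phi(s)+E)/s.
\]
\end{proposition}
\begin{proof}
The function $I(s)=s\phi'(s)-\phi(s)$ is continuous, and $I(0)=0$. Let $s_0$ be the first point of $(0,1]$ where $I=E$, or $1$ if there is none. Take $0<s<s_0$, and $\gamma>0$ with $I(s)+s\gamma<E$. Under the law reweighted by $2^{sL_n}$, Chernoff's bound shows that $L_n/n\to\phi'(s)$ in probability. Hence
\[
\pr[L_n\ge n(\phi'(s)-\gamma)]\ge2^{-n(I(s)+s\gamma)-o(n)}.
\]
This exceeds the first term of (\ref{tail}) by an exponential factor. So
\[
-n^{-1}\log t\le b+I(s)-\phi'(s)+2\gamma+o(1).
\]
Letting $\gamma\to0$ and $s\to s_0$, we get $\rc(E)\le b+I(s_0)-\phi'(s_0)-E$. Both for $I(s_0)=E$ and for $s_0=1$, this equals $b-(\phi(s_0)+E)/s_0$.
\end{proof}

\begin{theorem}
\label{class}
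Let $\rho_{XB}$ be a source.

(a) If it is not commuting, then $\rc(E)<\rh(E)$ for all $E>0$.

(b) If it is homogeneous, then $\rc(E)=\rh(E)$ for all $E>0$.

(c) If it is commuting but not homogeneous, then $\rc(E)<\rh(E)$ for all sufficiently small $E>0$.
\end{theorem}
\begin{proof}
The variable $\Delta_n$ of the source $\rho_{XB}^{\ot n}$ is a product of $n$ independent copies of $\Delta$. By Proposition~\ref{tails}(a), we can apply Proposition~\ref{ld} with $L_n=\log\Delta_n$ and $b=0$. So for some $s\in(0,1]$,
\begin{align}
\label{pb}
\rc(E)\le-(\log\ex[\Delta^s]+E)/s.
\end{align}
By (\ref{sand}), (\ref{petz}) and the Araki--Lieb--Thirring inequality, $\phi_{\rho_B}(s)\le\log\ex[\Delta^s]$. Equality holds if and only if every $\rho_x$ commutes with $\rho_B$~\cite{hiai}. This proves (a), and shows that $\rc\le\rh$ in all cases.

(b) The functions $s\mapsto\gamma^s$ for distinct $\gamma>0$ are linearly independent. Homogeneity therefore implies that $\sum_x\gamma\{\Gamma_x=\gamma\}$ is a multiple of $\id$, namely $\pr[\Delta=\gamma]\id$. The same holds for $n$ copies. Let $s$ attain the maximum in (\ref{hrate}), and put $v=2^{-n\rh(E)}$. Then $\ex[\Delta_n^s]=v^s2^{-nE}$, and so
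\[
\pr[\Delta_n>v]\le2^{-nE},\quad\ex[\Delta_n1_{\Delta_n\le v}]\le v2^{-nE}.
\]
Let $C$ be a classical bit which marks the part $\rho_B^{\ot n}\Gamma_{x^n}\{\Gamma_{x^n}\le v\}$ of each $\rho_{x^n}$, as in classical spoiling arguments~\cite{bbcm,cachin}. On the marked block, the marginal state is $\pr[\Delta_n\le v]\rho_B^{\ot n}$, and $\Lambda$ equals $\ex[\Delta_n1_{\Delta_n\le v}](\rho_B^{\ot n})^2$. Thus
\[
\br_{2^{-nE}}\ge n(\rh(E)+E)+2\log(1-2^{-nE}),
\]
and $\rc(E)\ge\rh(E)$.

(c) If $\Delta$ were constant, then $M_s=\Delta^s\id$ and the source would be homogeneous. So $\phi_{\rho_B}(s)=\log\ex[\Delta^s]$ is strictly convex. The derivative in $s$ of the expression in (\ref{hrate}) is $(E-s\phi_{\rho_B}'(s)+\phi_{\rho_B}(s))/s^2$, whose numerator decreases strictly from $E$. Hence the maximizer $s_E$ is unique, and $s_E\to0$ as $E\to0$. The operator $M_s$ is analytic in $s$, so it is scalar for only finitely many $s\in[0,1]$. Fix $E$ so small that $M=M_{s_E}$ is not scalar.

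For real $\theta$, put $\tau_\theta=\rho_B2^{-\theta M}$; the two factors commute. Let $T_1,\dots,T_g$ be the joint spectral projections of $\rho_B^{\ot n}$ and $(2^{-\theta M})^{\ot n}$, with eigenvalues $\lambda_j$ and $c_j$. Their number $g$ is polynomially bounded in $n$. Let $r$ run over the nonzero eigenvalues, with multiplicity, of all operators $T_j\rho_{x^n}T_j$, and let $L_n$ take the value $\log(r/(\lambda_jc_j))$ with probability $r$. Summing Proposition~\ref{tails}(b) over $j$, with $\gamma=2^{na}c_j$, gives
\[
\pr[L_n\ge na]\le4g\,2^{-nE}+110\,t\,2^{n(b(\theta)-a)},
\]
where $b(\theta)=\log\tr[\rho_B2^{\theta M}]$.

The moment $\ex[2^{sL_n}]$ is the sum in (\ref{sand}) for $n$ copies and $\tau=\tau_\theta^{\ot n}$, with the operator $A$ inside each power replaced by $A'=\sum_jT_jAT_j$. The pinching inequality $A\le gA'$~\cite{pinch} and convexity give
\[
g^{-1-s}\tr[A^{1+s}]\le\tr[(A')^{1+s}]\le\tr[A^{1+s}].
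\]
Thus $n^{-1}\log\ex[2^{sL_n}]\to\phi_{\tau_\theta}(s)$. This limit is smooth in $(s,\theta)$, because the operators in (\ref{sand}) have constant rank. By Proposition~\ref{ld},
\[
\rc(E)\le\chi(\theta):=b(\theta)+\max_{0<s\le1}\frac{-\phi_{\tau_\theta}(s)-E}s.
\]

We have $\chi(0)=\rh(E)$. As $\theta\to0$, the maximizers converge to the unique maximizer $s_E$. So $\chi$ is differentiable at $0$, and its derivative is found by holding $s=s_E$ fixed. From $d\,\tr[A^{1+s}]=(1+s)\tr[A^sdA]$ we obtain
\[
\partial_\theta\phi_{\tau_\theta}(s)\big|_{\theta=0}=s\,\tr[\rho_BMM_s]/\tr[\rho_BM_s].
\]
Therefore
\[
\chi'(0)=\tr[\rho_BM]-\frac{\tr[\rho_BM^2]}{\tr[\rho_BM]}<0,
\]
since $\rho_B>0$ and $M$ is not scalar. A small $\theta>0$ now gives $\rc(E)\le\chi(\theta)<\rh(E)$.
\end{proof}

For the BB84 source and small $E$, the right-hand side of (\ref{pb}) is $1-h(q_E)-E$. The general argument thus detects half of the gap in Corollary~\ref{bb}, and the other half comes from Theorem~\ref{oneshot}.

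\section{Concluding remarks}
Optimizing over spoiling knowledge recovers the first-order rate, but at small positive exponents it recovers Hayashi's rate only for homogeneous sources. The loss belongs to the entropy and not to the hash functions, since two-universal hashing attains that rate for every source.

Several questions remain. The certified rate has been evaluated here for homogeneous sources and for uniform unambiguous sources. For the others, Theorem~\ref{class} gives only a strict inequality, and the exact value is unknown even for two pure states with unequal probabilities. We also do not know whether the term $O(\log n)$ in Theorem~\ref{main} can be replaced by a constant. Finally, $\br_\ep$ is defined for fully quantum states as well, whereas all sources in this paper are classical on $X$.

\end{document}
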